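# The Informed Core in Large Participatory Budgeting Elections: A Sharp Logarithmic Loss under Misreporting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness in participatory budgeting (PB) is usually defined for voters who know what each project is worth to them. We study *informed PB*, a direction left open by Han, Ivaniuk, Elkind and Xia, in which voters have different utilities that depend on hidden project qualities. We ask for the core with respect to the true qualities, for every coalition of truthful voters, however the other voters vote.

Utilities are additive, lie in $[0,1]$ for each project, are nondecreasing in quality, and come from a finite set. Each voter sees one independent binary signal per project. The signal probabilities are known and are separated across quality levels and from 0 and 1. As the number of voters grows, a deterministic rule that asks for utilities and signals achieves the core up to an additive loss of
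$$(1+\varepsilon)\frac{\ln\kappa}{K}+O(1).$$
Here $\kappa$ is the budget divided by the lowest cost, and $K$ is the least Kullback–Leibler divergence between the signals of adjacent quality levels. Costs are arbitrary, and coalitions keep their full budget shares. The constant $1/K$ is optimal, already for unit costs and binary qualities. A second rule attains a logarithmic loss, with a larger constant, once the electorate is polynomial in $\kappa$ and the number of projects. With plain approval ballots, the worst-case loss of every rule is linear in $\kappa$, even when all voters are truthful.

## 1 Introduction

Participatory budgeting lets residents choose which public projects to fund. Much of its theory concerns proportionality: a tenth of the voters should be served about as well as they could serve themselves with a tenth of the budget. The *core* [Fain et al., 2016] makes this demand for all coalitions at once. It presumes that voters know which projects will benefit them.

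Han et al. [2026] dropped that presumption. In their model, each project has a hidden quality and voters see noisy signals of it. When everyone has the same utility and costs are equal, they show that standard rules find the best projects if voters follow their signals. They also show that following one's signals is rarely an equilibrium. They close by proposing *informed PB*, in which utilities differ and the outcome should be fair and efficient relative to the true qualities.

If everyone is truthful, one can average the signals, recover the qualities, and run a fair rule. However, this gives the majority a veto over the projects of a minority.

**Example 1.** A riverside district holds 5% of a city's voters. Many flood defenses have been proposed for it, and only some would work. Together, the residents have enough information to tell which. The rest of the city would rather spend the money elsewhere. If the city averages all signals, outsiders can report that none of the defenses work. If it consults only those who claim to benefit, outsiders can make that claim and then endorse useless designs. An outcome can be proportional for the estimated qualities and still give the district nothing.

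A proportionality guarantee should therefore survive false reports about the facts. This leads to our question.

> **How close can voting get to the core under the true qualities, when some voters misreport?**

### 1.1 Our Contribution

We answer this question up to lower-order terms for large elections.

**Modeling (Section 3).** We give each agent her own additive utility, bounded and nondecreasing in quality, drawn from a finite set. A ballot reports this utility and the agent's signals. The signal probabilities are known to the rule and are separated. An unknown set of agents votes truthfully, and the others vote arbitrarily. The *loss* of a rule measures how much all members of a truthful coalition could gain by spending their budget share with full knowledge of the qualities.

**The optimal loss (Section 4).** As the electorate grows, a deterministic rule has loss $(1+\varepsilon)\ln\kappa/K+O(1)$ for arbitrary costs (Theorem 1). The bound does not depend on the number of projects or on the fraction of agents who misreport. No rule can improve the constant $1/K$, even with unit costs and identical utilities (Theorem 2). Our proof of Theorem 1 needs exponentially many agents in the number $m$ of projects. A second rule needs only $4m\kappa^2$ agents and has logarithmic loss with a larger constant (Theorem 3). We do not claim that either rule runs in polynomial time.

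**Ballot format (Section 5).** A plain approval ballot merges "I want this" with "I think it will work." With such ballots, every rule has worst-case loss linear in $\kappa$, even if nobody misreports (Theorem 4).

### 1.2 Related Work and Discussion

**Participatory budgeting.** With complete information, Becker et al. [2026] proved that approval-based committee elections have a nonempty core. Skowron [2026] extended their method to obtain the core up to an additive 1 for arbitrary costs and additive utilities in $[0,1]$. Our Lemma 1 borrows their idea of maximizing an entropy score minus cost. Our score is the dual of a Shannon entropy program, of the kind used for divisible goods by Kroer and Peters [2025]. Its core guarantee is weaker than Skowron's, but it yields prices of an explicit form that we need.

**The epistemic perspective.** Han et al. [2026] is the closest work, and it does not treat fairness. For two alternatives, Schoenebeck and Tao [2021] and Han et al. [2023] show how to reach the informed majority decision. Deng et al. [2024] show that, under opposed preferences, this requires a large enough majority. We do not claim that truthful voting is an equilibrium of our rules. Our guarantee holds for whoever votes truthfully, under every behavior of the others.

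**Learning from untrusted reports.** When most reports may be false, the truth cannot be identified. One can use a few trusted ratings [Steinhardt et al., 2016], or output a list of candidate answers [Charikar et al., 2017]. A PB rule has no trusted ratings and must output one set. The estimation step of Theorem 3 adapts known list-decoding and resilience arguments [Diakonikolas et al., 2018; Steinhardt et al., 2018]. Theorem 1 adds a fact specific to budgeting: an agent who imitates a group also brings her budget share to it.

## 2 Preliminaries

There are $n$ agents and a set $\mathcal A$ of $m$ projects. Project $j$ has cost $c_j>0$, and the budget is $B\ge\max_j c_j$. For a vector $x$ and a set $X$, write $x(X)=\sum_{j\in X}x_j$. A set $W$ is *feasible* if $c(W)\le B$. Let
$$\kappa=B/\min_j c_j .$$
With unit costs, $\kappa=B$ is the committee size. We write $\mathrm{KL}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

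**Definition 1.** Let agent $i$ have utility vector $v_i\in[0,1]^{\mathcal A}$, and let $H\subseteq[n]$. A feasible set $W$ is in the *core of $H$ up to $d$* if there are no nonempty $S\subseteq H$ and $T\subseteq\mathcal A$ with
$$c(T)\le B|S|/n\qquad\text{and}\qquad v_i(T)>v_i(W)+d\quad\text{for all } i\in S.$$

Both of our rules end with the following complete-information step, proved in Appendix A.

**Lemma 1.** *Take finitely many vectors $v_i\in[0,1]^{\mathcal A}$ with positive weights $w_i$ summing to 1. There are a feasible $W$ and $y\in(0,1]^{\mathcal A}$, with $y_j=1$ for $j\notin W$, such that the payments*
$$\pi(v,T)=\frac{\sum_{j\in T}v_jy_j}{2+\sum_{j\in W}v_jy_j}\tag{1}$$
*satisfy $\sum_i w_i\,\pi(v_i,T)\le c(T)/B$ for every $T\subseteq\mathcal A$.*

Since $y_j=1$ outside $W$ and $y_j\le1$ inside it, every $v\in[0,1]^{\mathcal A}$ satisfies
$$\sum_{j\in T}v_jy_j-\sum_{j\in W}v_jy_j\ \ge\ v(T)-v(W).\tag{2}$$
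An agent who gains more than 2 from $T$ therefore pays more than 1 for it. So with equal weights, $W$ is in the core of $[n]$ up to 2.

## 3 A Model for Informed PB

Qualities and signals are as in Han et al. [2026]. Project $j$ has a hidden quality $L_j\in\{0,\dots,\bar\ell\}$, where $\bar\ell\ge 1$. Each agent receives a binary signal about $j$, which equals 1 with probability $p_j=Q_j^{L_j}$. Given $\mathbf L=(L_j)$, all signals are independent. We write $P$ for the law of one agent's signal vector. Our guarantees hold for every $\mathbf L$, so no prior is needed.

**Definition 2.** The information structure $\mathbf Q$ is *$\Delta$-separated*, for $\Delta>0$, if all $Q_j^\ell$ lie in $[\Delta,1-\Delta]$ and $Q_j^\ell\ge Q_j^{\ell-1}+\Delta$ for all $j$ and $\ell\ge1$. Its *signal strength* is
$$K=\min_{j,\ \ell\ge1}\mathrm{KL}\big(Q_j^{\ell}\,\|\,Q_j^{\ell-1}\big).$$

We have $2\Delta^2\le K\le\ln(1/\Delta)$, the first by Pinsker's inequality. Separation does not compare different projects, so we do not need the quality dominance assumption of Han et al.

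A *utility table* $u$ assigns to each project $j$ a nondecreasing function $u_j:\{0,\dots,\bar\ell\}\to[0,1]$. Agent $i$ has a private table $u_i$ from a finite set $\mathcal U$. Her *informed utility* for $j$ is $v_{ij}=u_{ij}(L_j)$. The *informed core* is Definition 1 applied to these utilities.

An *environment* specifies $\mathcal A$, the costs, $B$, $\mathbf Q$ and $\mathcal U$. The rule knows the environment. A *ballot* consists of a table and a signal vector. An agent is *informative* if she reports both truthfully. The set $H$ of informative agents is fixed before signals are drawn and is unknown to the rule. All other ballots may depend on $\mathbf L$ and on the ballots of $H$.

**Definition 3.** A rule has *loss at most $d$* in an environment if its outcome is in the informed core of $H$ up to $d$ with probability tending to 1 as $n\to\infty$. The convergence must be uniform over the agents' tables, $\mathbf L$, $H$, and the behavior of agents outside $H$.

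**Example 2.** In Example 1, let qualities be binary. A riverside resident has $u_j(\ell)=\ell$ for the defenses that protect her street, and $u_j=0$ for other projects. Loss is then counted in working defenses. If $Q_j^0=0.3$ and $Q_j^1=0.7$, then $K=0.4\ln(7/3)$, and $\ln\kappa/K\approx2.95\ln\kappa$.

## 4 Fairness of Informed PB Rules

Our main rule replaces each agent by weighted proxies. It has parameters $\eta,\delta,\gamma\in(0,1)$, chosen in Appendix B.1 from $\varepsilon$ and $\Delta$ alone.

**The Proxy Rule.**

1. Group the agents by their reported table.
2. For each $J\subseteq\mathcal A$, call the projects in $I=\mathcal A\setminus J$ *early* and those in $J$ *late*. List the early projects first and then the late ones, each in index order.
3. For each $J$, agent $i$ and project $j$, consider the members of $i$'s group whose reports agree with hers on every project listed before $j$. Let $x$ be the fraction of them who report 1 for $j$. Her *verdict* $\hat L_j$ is the least $\ell$ with $x\le Q_j^\ell+\delta$, or $\bar\ell$ if there is none.
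4. For each $J$, give an agent who reported table $u$ two proxies. The *early proxy* values $j\in I$ at $u_j(\hat L_j)$ and other projects at 0. The *late proxy* does the same for $j\in J$. Their weights are $\gamma\mu(J)/n$ and $(1-\gamma)\mu(J)/n$, where $\mu(J)=\eta^{|J|}(1-\eta)^{m-|J|}$.
5. Apply Lemma 1 to all proxies and output $W$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ and $\Delta>0$ there is a constant $C=C(\varepsilon,\Delta)$ such that the following hold in every $\Delta$-separated environment.*

*(a) The Proxy Rule has loss at most $(1+\varepsilon)\ln\kappa/K+C$.*

*(b) Fix $\rho\in(0,1]$. With probability tending to 1, uniformly as in Definition 3, there are no nonempty $S\subseteq H$ and $T$ with $c(T)\le(|S|/n-\rho)B$ and*
$$v_i(T)>v_i(W)+(1+\varepsilon)\frac{\ln(1/\rho)}{K}+C\quad\text{for all }i\in S.$$

Part (b) does not involve $\kappa$. A coalition that gives up a fixed fraction $\rho$ of the total budget can gain only a constant, however many projects are funded.

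*Proof sketch.* Consider a group in which a fraction $\beta$ is informative, and suppose its informative members gain much from $T$. We show that the group's proxies pay at least $\beta$ per member for $T$. Summing over groups then contradicts Lemma 1.

Follow an informative agent down the list of projects, and track the informative share among those who have agreed with her so far. A wrong verdict means that these agents report differently from informative ones, so her next signal tends to remove imitators. A verdict that is too low raises the logarithm of the share by about $K$ or more in expectation. The share cannot exceed 1, so at most about $\ln(1/\beta)/K$ verdicts are too low. The number that are too high is also logarithmic, with a worse constant.

There are now two cases. If the share is usually above a fixed constant after the early projects, the late proxies make few errors, and the informative agents' own proxies pay enough. Otherwise, many imitators have copied informative agents' early signals and so have the same early proxies. Their extra weight pays for $T$ despite the verdicts that are too high. Only the verdicts that are too low affect the leading constant. The full proof is in Appendix B. $\square$

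No rule can improve that constant, even under the common utility of Han et al.

**Theorem 2.** *Fix $0<q_0<q_1<1$ and $\varepsilon\in(0,1)$, and let $K=\mathrm{KL}(q_1\|q_0)$. There is $\nu>0$ such that for every large integer $B$, some environment with budget $B$, unit costs, binary qualities, $Q_j^\ell=q_\ell$ and the single table $u_j(\ell)=\ell$ has the following property. For every rule, possibly randomized, and all large $n$, there are $\mathbf L$, $H$ and a behavior of the other agents such that:*

- *exactly $d=\lfloor(1-\varepsilon)\ln B/K\rfloor$ projects have quality 1;*
- *the budget share $B|H|/n$ is at least $B^\nu/4\ge d$;*
- *with probability at least $1-\varepsilon$, no funded project has quality 1.*

*Proof.* We make the ballots independent of the qualities, using the normalized maximum-likelihood distribution of Shtarkov [1987]. The exponent $K$ arises as it does in capacity per unit cost [Verdú, 1990].

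**Construction.** Let $w=\ln\frac{q_1(1-q_0)}{q_0(1-q_1)}$ and $\nu=\min\{\varepsilon/2,\ \varepsilon^2K/(4w^2)\}$. Take $N=\lfloor B^{1+\nu}\rfloor$ disjoint blocks of $d$ projects. In state $t\in[N]$, exactly the projects of block $t$ have quality 1. Let $P_t$ be the signal law in state $t$, and $P_0$ the law when all qualities are 0.

Under $P_t$, the variable $\ln(P_t/P_0)$ is a sum of $d$ independent terms. Each has mean $K$ and lies in an interval of length $w$. With $A=B^{1-\varepsilon/2}$, Hoeffding's inequality gives
$$P_t\big[P_t>AP_0\big]\le\exp\Big(-\frac{\varepsilon^2\ln^2B}{2dw^2}\Big)\le B^{-2\nu}.$$
Pointwise, $\max_{t\in[N]}P_t\le AP_0+\sum_{t\in[N]}P_t\mathbf 1[P_t>AP_0]$. Hence
$$1<Z:=\sum_s\max_{t\in[N]}P_t(s)\le A+NB^{-2\nu}\le2B^{1-\nu}.$$

**Misreporting.** Draw $t$ uniformly, and put each agent in $H$ independently with probability $1/Z$. Each other agent reports an independent signal vector drawn from $(\max_{k\in[N]}P_k-P_t)/(Z-1)$. Given $t$, the $n$ reports are then independent with law $\max_kP_k/Z$, which does not depend on $t$.

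The outcome is therefore independent of $t$. It meets at most $B$ blocks, so it meets block $t$ with probability at most $B/N\le\varepsilon/2$. For large $n$, we also have $|H|\ge n/(2Z)\ge nB^{\nu-1}/4$ with probability at least $1-\varepsilon/2$. By averaging, some fixed pair $(t,H)$ has the stated properties. $\square$

In this construction the informative agents receive utility zero, although they could afford the good projects many times over. The lower bound thus survives any constant-factor relaxation of utilities or budget shares. Richer ballots do not help if each informative agent fills hers in from her own table and signals, since the others can do the same with their false signals.

Theorems 1 and 2 together determine the optimal loss.

**Corollary 1.** *Fix $0<q_0<q_1<1$. Consider all environments with binary qualities, $Q_j^\ell=q_\ell$ and $B/\min_jc_j\le\kappa$. The infimum of the losses that a rule can guarantee in all of them is*
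$$(1+o(1))\,\frac{\ln\kappa}{\mathrm{KL}(q_1\|q_0)}\qquad\text{as }\kappa\to\infty.$$

The analysis of the Proxy Rule needs every signal vector to occur many times. A much smaller electorate suffices if we give up the sharp constant.

**Theorem 3.** *There is a deterministic rule with the following property in every $\Delta$-separated environment. Let $n\ge4m\kappa^2$ and $g=\lfloor n/(4\kappa^2)\rfloor$. With probability at least $1-e^{-g}$, whatever the agents outside $H$ report, the outcome is in the informed core of $H$ up to*
$$\frac{72(\ln\kappa+3)}{\Delta^2}+3.$$
*If $H=[n]$, it is in the informed core up to 2 with probability at least $1-e^{-g}-2me^{-n\Delta^2/2}$.*

*Proof sketch.* The rule repeatedly removes a largest set of agents whose large subsets all have similar average signals. Each such cluster estimates the qualities for its own members. All but $n/\kappa$ informative agents land in clusters that misjudge only logarithmically many projects. The exceptions own at most the cost of one project. The full proof is in Appendix C. $\square$

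## 5 Approval Ballots in Informed PB

Our rules ask separately about interests and signals. Suppose instead that qualities are binary and agent $i$ cares about a set $A_i$, so that $u_{ij}(\ell)=\ell\cdot\mathbf 1[j\in A_i]$. Her *informative approval ballot* lists the projects in $A_i$ for which her signal is 1.

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and let $B$ be a positive multiple of 3. Take $m\ge2B^2/\varepsilon$ unit-cost projects with $Q_j^0=0.3$ and $Q_j^1=0.6$. Suppose all agents cast informative approval ballots. For every rule on these ballots and all large $n$, there are sets $A_i$ and qualities $\mathbf L$ such that:*

- *a third of the agents can afford a set worth at least $B/6$ to each of them;*
- *with probability at least $1-\varepsilon$, the outcome is worth 0 to every agent.*

*Proof.* Let the set $G$ of good projects be a uniformly random set of size $B$. Let $A_i$ contain all projects outside $G$, and each project in $G$ independently with probability $1/2$. Given $G$, all approvals are independent and have probability $0.3$. The outcome is therefore independent of $G$, and it meets $G$ with probability at most $B^2/m\le\varepsilon/2$.

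Let $T$ consist of the first $B/3$ projects of $G$. Given $G$, each agent independently has $|A_i\cap T|\ge B/6$ with probability at least $1/2$. For large $n$, at least $n/3$ agents do so with probability at least $1-\varepsilon/2$. Averaging gives fixed $G$ and $(A_i)$ as required. $\square$

## 6 Future Work

Our results are asymptotic, and we have not optimized the constant $C$, which is large. It remains open whether the sharp leading constant is attainable with polynomially many agents, and whether a logarithmic loss is attainable in polynomial time. The misreporting in Theorem 2 need not benefit those who do it, so smaller losses may be possible in equilibrium. Signals that are correlated across projects are another natural next step.

## References

- P. Becker, M. Greger, D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
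- X. Deng, B. Tao, Y. Wang. Aggregation of antagonistic contingent preferences: When is it possible? arXiv:2410.08127, 2024.
- I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- B. Fain, A. Goel, K. Munagala. The core of the participatory budgeting problem. *WINE*, 2016.
- Q. Han, A. Ivaniuk, E. Elkind, L. Xia. Truth-revealing participatory budgeting. arXiv:2601.17538, 2026.
- Q. Han, G. Schoenebeck, B. Tao, L. Xia. The wisdom of strategic voting. *EC*, 2023.
- M. Hutter, A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.
- C. Kroer, D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. *EC*, 2025.
- G. Schoenebeck, B. Tao. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. *NeurIPS*, 2021.
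- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- P. Skowron. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928, 2026.
- R. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 1978.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- J. Steinhardt, G. Valiant, M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. *NIPS*, 2016.
- S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 1990.

## A Proof of Lemma 1

Let $b_j=c_j/B$. For $X\subseteq\mathcal A$ and $y\in(0,1]^X$, define
$$\Phi(X,y)=\sum_iw_i\ln\Big(1+\sum_{j\in X}v_{ij}y_j\Big)-\sum_{j\in X}b_j(1+\ln y_j).$$
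This tends to infinity when some $y_j\to0$, so it has a minimizer $y^X$. Extend $y^X$ by setting $y_j^X=1$ for $j\notin X$. Write $\varphi(X)$ for the minimum value and $V_i^X=1+\sum_{j\in X}v_{ij}y_j^X$. The first-order conditions say that, for $j\in X$,
$$\sum_iw_i\frac{v_{ij}y_j^X}{V_i^X}\le b_j,\qquad\text{with equality if }y_j^X<1.\tag{3}$$
Let $W$ maximize $\varphi$ over all subsets of $\mathcal A$. We write $W-k$ and $W+k$ for removing and adding a project.

**Feasibility.** We may assume $W\neq\emptyset$. For $k\in W$,
$$\varphi(W-k)\le\varphi(W)\le\Phi(W,y^{W-k})=\varphi(W-k)+\sum_iw_i\ln\Big(1+\frac{v_{ik}}{V_i^{W-k}}\Big)-b_k.$$
Therefore
$$b_k\le\sum_iw_i\frac{v_{ik}}{V_i^{W-k}}.\tag{4}$$
Put $z_j=\min_{k\in W}y_j^{W-k}$ and $Z_i=\sum_{j\in W}v_{ij}z_j$. For every $k\in W$ we have $Z_i\le V_i^{W-k}$, because $v_{ik}z_k\le1$. It follows that every $j\in W$ satisfies
$$b_j\le\sum_{i:Z_i>0}w_i\frac{v_{ij}z_j}{Z_i}.$$
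Indeed, if $z_j=1$, use (4) with $k=j$. If $z_j<1$, the minimum is attained at some $k\ne j$, and we use the equality case of (3) with $X=W-k$. Summing over $j\in W$ gives $c(W)/B\le1$.

**Payments.** Let $k\notin W$ and $X=W+k$. We claim that $y_k^X=1$. Otherwise (3) holds with equality for $k$. Using $\ln\frac V{V-x}\ge\frac xV$, we would get
$$\varphi(X)\ge\Phi(W,y^X)+b_k-b_k(1+\ln y_k^X)>\varphi(W),$$
contrary to the choice of $W$.

Let $\mathcal F$ consist of $W$ and all sets $W+k$ with $k\notin W$. Put $y_j=\max_{X\in\mathcal F}y_j^X$. Then $y_j=1$ outside $W$, and
$$V_i^X\le2+\sum_{j\in W}v_{ij}y_j\qquad\text{for all }X\in\mathcal F.$$
Every project $j$ lies in some $X\in\mathcal F$ with $y_j^X=y_j$. For $j\in W$, take a set attaining the maximum. For $j\notin W$, take $W+j$ and use the claim. Now (3) gives $\sum_iw_i\pi(v_i,\{j\})\le b_j$. Summing over $j\in T$ completes the proof. $\square$

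## B Proof of Theorem 1

### B.1 Constants

Let $\eta=\varepsilon/8$. For $\lambda\in(0,1)$, the Rényi divergence of order $1-\lambda$ is
$$R(p,x)=-\frac1\lambda\ln\big(p^{1-\lambda}x^\lambda+(1-p)^{1-\lambda}(1-x)^\lambda\big).$$
The argument of the logarithm is strictly concave in $x$, with maximum 1 at $x=p$. So $R(p,x)$ is zero at $x=p$ and strictly increases as $x$ moves away from $p$.

Consider the compact set of pairs $p,q\in[\Delta,1-\Delta]$ with $p\ge q+\Delta$. On this set, $R(p,q+\delta)$ converges uniformly to $\mathrm{KL}(p\|q)\ge2\Delta^2$ as $\lambda,\delta\to0$. Fix $\lambda$ and $\delta\in(0,\Delta)$ so small that $R(p,q+\delta)\ge(1-\eta)\mathrm{KL}(p\|q)$ throughout the set. Let
$$k_0=\min\Big\{\Delta^2,\ \min_{p\in[\Delta,1-\Delta]}R(p,p+\delta)\Big\}>0.$$

A verdict on $j$ based on frequency $x$ is too low only if $x\le Q_j^{L_j-1}+\delta$. It is too high only if $x>p_j+\delta$. Hence
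$$\hat L_j<L_j\ \Rightarrow\ R(p_j,x)\ge(1-\eta)K,\qquad\quad \hat L_j\ne L_j\ \Rightarrow\ R(p_j,x)\ge k_0.\tag{5}$$

Define, in this order,
$$M=\frac{1+\ln(1/\Delta)}{k_0},\qquad\gamma=\frac1{40M^2},\qquad\zeta=\Big(\frac\eta{16M}\Big)^2,\qquad\Lambda=\frac{4M}{\gamma\zeta\eta},\qquad\tau=\frac{\ln(4/\zeta)}\lambda,$$
$$C_0=\max\Big\{\frac\tau{\Delta^2},\ \frac4{\eta\zeta},\ \frac{16(\ln\Lambda+4/\lambda)}{\eta k_0}\Big\}.$$
All of these depend only on $\varepsilon$ and $\Delta$. Note that $M\ge1$ and $C_0\ge\max\{\tau,\ 2/\lambda,\ 16/\eta\}$.

### B.2 Counting Wrong Verdicts

The next lemma is a form of the prediction bound of Solomonoff [1978]. Hutter and Muchnik [2007] give an exponential version for the Hellinger distance. We write $\|X\|=(\mathbb EX^2)^{1/2}$.

**Lemma 2.** *Let $P$ be a product of Bernoulli laws with parameters $p_j\in(0,1)$ on a finite ordered set of coordinates. Let $D$ be a distribution with $D\ge\beta P$ pointwise, where $\beta>0$, and put $h=\ln(1/\beta)$. For $s\sim P$, let $Y=\sum_jR\big(p_j,D(s_j=1\mid s_{<j})\big)$. Then*
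$$\Pr[Y>h+t]\le e^{-\lambda t}\ \text{ for all }t\ge0,\qquad\text{and}\qquad\|(Y-h)_+\|\le2/\lambda.$$

*Proof.* Write $R_j$ for the $j$th term of $Y$. By the definition of $R$, the factor $e^{\lambda R_j}\big(D(s_j\mid s_{<j})/P(s_j)\big)^\lambda$ has conditional mean 1 given $s_{<j}$. Multiplying the factors gives $\mathbb E\big[e^{\lambda Y}(D(s)/P(s))^\lambda\big]=1$. Since $D/P\ge\beta$, we obtain $\mathbb Ee^{\lambda Y}\le e^{\lambda h}$. Markov's inequality gives the tail bound. Integrating it gives $\mathbb E(Y-h)_+^2\le2/\lambda^2$. $\square$

### B.3 The Payment of One Group

Fix a group with reported table $u$, and let $D$ be the empirical distribution of its reported signal vectors. The proxies of a member who reports $s$ depend only on $J$ and $s$. Call their utility vectors $v^{\rm early}$ and $v^{\rm late}$. Below, $J\sim\mu$ is independent of $s$, so each project is late independently with probability $\eta$.

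**Lemma 3.** *Fix any $W,T\subseteq\mathcal A$ and $y\in(0,1]^{\mathcal A}$, and define $\pi$ by (1). Let $v_j=u_j(L_j)$, $a=\sum_{j\in T}v_jy_j$ and $b=\sum_{j\in W}v_jy_j$. Suppose that $D\ge\beta P$ with $\beta>0$, and that*
$$a-b\ \ge\ d:=(1+\varepsilon)\frac{\ln(1/\beta)}K+C_0.$$
*Then*
$$\mathbb E_{J,\ s\sim D}\big[\gamma\,\pi(v^{\rm early},T)+(1-\gamma)\,\pi(v^{\rm late},T)\big]\ge\beta.$$

*Proof.* Put $h=\ln(1/\beta)$. We have $a\ge d\ge C_0$ and $h\le Kd\le d\ln(1/\Delta)$. Thus
$$(h+t)/k_0\le Md\qquad\text{for }0\le t\le C_0.\tag{6}$$
Let $s_I$ be the early part of $s$. Using the marginals on $I$, define
$$\sigma=\beta P(s_I)/D(s_I).$$
Then $D(s_J\mid s_I)\ge\sigma P(s_J)$ for every $s_J$. We distinguish two cases by the distribution of $\sigma$ when $J\sim\mu$ and $s\sim P$.

**Case 1: $\Pr[\sigma<1/\Lambda]>\zeta$.** We show that the early proxies alone pay enough. Let $\mathcal G$ be the event that all of the following hold:

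1. $\sigma<1/\Lambda$;
2. $\sum_{j\in I}R\big(p_j,D(s_j=1\mid s_{<j})\big)\le h+\tau$;
3. $\sum_{j\in T\cap I}v_jy_j\ge(1-2\eta)a$.

Under $s\sim P$, condition 2 fails with probability at most $\zeta/4$, by Lemma 2. The sum in condition 3 has mean $(1-\eta)a$ and variance at most $\eta a$. By Chebyshev's inequality, that condition fails with probability at most $1/(\eta a)\le\zeta/4$. So $\mathcal G$ has probability at least $\zeta/2$ under $P$.

The event $\mathcal G$ depends only on $(J,s_I)$, and $D(s_I)>\Lambda\beta P(s_I)$ on it. Its probability under $D$ is therefore at least $\Lambda\beta\zeta/2$.

On $\mathcal G$, by (5), the number of early verdicts that are too low is at most
$$\frac{h+\tau}{(1-\eta)K}\le(1-3\eta)d.$$
This inequality follows from $(1-\eta)(1-3\eta)\ge1-\varepsilon/2$, together with $(1-\varepsilon/2)(1+\varepsilon)\ge1$ and $(1-\varepsilon/2)C_0\ge\tau/(2\Delta^2)\ge\tau/K$.

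Tables are nondecreasing, so only verdicts that are too low reduce the numerator of $\pi(v^{\rm early},T)$, each by at most 1. The numerator is thus at least $(1-2\eta)a-(1-3\eta)d\ge\eta a$. By (5) and (6), at most $Md$ early verdicts are wrong. Since $2+b\le a$, the denominator is at most $2+b+Md\le2Ma$. The expectation in the lemma is therefore at least
$$\gamma\cdot\frac{\Lambda\beta\zeta}2\cdot\frac\eta{2M}=\beta.$$

**Case 2: $\Pr[\sigma<1/\Lambda]\le\zeta$.** Payments are nonnegative and $D\ge\beta P$. It suffices to show that the expectation is at least 1 when $s\sim P$, which we assume from now on.

Consider either proxy, with utility vector $\hat v$. It is supported on a random set, $I$ or $J$, that contains each project independently with probability $\theta\in\{1-\eta,\eta\}$. Let $X$ count the wrong verdicts in that set, and put
$$x=\frac{\sum_{j\in T}\hat v_jy_j}{\theta a},\qquad z=\frac{2+\sum_{j\in W}\hat v_jy_j}{\theta a}.$$
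The AM–GM inequality and $(1-\sqrt x)^2\le(1-x)^2$ give
$$\pi(\hat v,T)=x/z\ \ge\ 2\sqrt x-z\ \ge\ 1+(x-z)-(x-1)^2.$$

If all verdicts were correct, the numerator of $x$ would have mean $\theta a$ and variance at most $\theta a$. The numerator of $z$ would have mean $2+\theta b$. Each wrong verdict changes the numerator of $x$ by at most 1, and changes the difference of the two numerators by at most 1. Hence
$$\mathbb E[x-z]\ge\frac{\theta d-2-\|X\|}{\theta a},\qquad\mathbb E(x-1)^2\le\frac{2\theta a+2\|X\|^2}{(\theta a)^2}.$$
Write $\xi=\|X\|/(\theta d)$. Since $a\ge d$ and $\theta d\ge16$,
$$a\big(\mathbb E\,\pi(\hat v,T)-1\big)\ \ge\ d\Big(1-\frac4{\theta d}-\xi-2\xi^2\Big)\ \ge\ d\Big(\frac34-\xi-2\xi^2\Big).\tag{7}$$

We now bound $\xi$ for each proxy. Let $Y$ be the sum in Lemma 2 over all projects, in the order given by $J$. By (5), $k_0X\le Y\le h+(Y-h)_+$.

*Early proxy.* Lemma 2 and (6) give $\|X\|\le(h+2/\lambda)/k_0\le Md$. Since $\theta\ge1/2$, we have $\xi\le2M$, and so $\xi+2\xi^2\le10M^2$.

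*Late proxy.* Condition on any $(J,s_I)$ with $\sigma\ge1/\Lambda$, and apply Lemma 2 to $D(\cdot\mid s_I)$ on the late projects. This gives
$$\big\|X\,\mathbf 1[\sigma\ge1/\Lambda]\big\|\le(\ln\Lambda+2/\lambda)/k_0.$$
The complementary event has probability at most $\zeta$. Using $k_0X\le h+(Y-h)_+$ on it gives
$$\big\|X\,\mathbf 1[\sigma<1/\Lambda]\big\|\le(h\sqrt\zeta+2/\lambda)/k_0.$$
Adding the two bounds,
$$\|X\|\le M\sqrt\zeta\,d+\frac{\ln\Lambda+4/\lambda}{k_0}\le\frac{\eta d}{16}+\frac{\eta d}{16}.$$
So $\xi\le1/8$ and $\xi+2\xi^2\le1/4$.

Finally, average (7) over the two proxies with weights $\gamma$ and $1-\gamma$. The right side is at least $d(\frac34-10\gamma M^2-\frac14)=d/4>0$. The expected payment under $P$ therefore exceeds 1. $\square$

### B.4 Completing the Proof

Fix $\rho\in(0,1]$. Let $n_u$ be the number of informative agents with table $u$. Let $\mathcal E$ be the event that, for every $u\in\mathcal U$ and every signal vector $s$, the number of informative agents with table $u$ and signals $s$ is at least
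$$\Big(n_u-\frac{\rho n}{2|\mathcal U|}\Big)P(s).$$
Since $P(s)\ge\Delta^m$, Hoeffding's inequality and a union bound give
$$\Pr[\mathcal E]\ge1-|\mathcal U|\,2^m\exp\Big(-\frac{\rho^2\Delta^{2m}n}{2|\mathcal U|^2}\Big).$$
This tends to 1 uniformly. The rest of the argument is deterministic on $\mathcal E$, so it covers all ballots of the other agents at once.

Let $d_\rho=(1+\varepsilon)\ln(2/\rho)/K+C_0$, and let $W,y$ be as produced by the rule. Suppose that a nonempty $S\subseteq H$ and a set $T$ satisfy $c(T)\le(|S|/n-\rho)B$, and that $v_i(T)>v_i(W)+d_\rho$ for all $i\in S$.

Consider a table $u$ held by a member of $S$. Let $N_u$ be the number of agents who report $u$, and put
$$\beta_u=\frac1{N_u}\Big(n_u-\frac{\rho n}{2|\mathcal U|}\Big).$$
On $\mathcal E$, the group's empirical distribution is at least $\beta_uP$. If $\beta_u\ge\rho/2$, then (2) shows that Lemma 3 applies. The total weighted payment of the group's proxies for $T$ is then at least $\beta_uN_u/n$. If $\beta_u<\rho/2$, the payment is at least 0. In both cases it strictly exceeds
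$$\frac{N_u}n\Big(\beta_u-\frac\rho2\Big)=\frac{n_u}n-\frac\rho{2|\mathcal U|}-\frac\rho2\cdot\frac{N_u}n.$$
Summing over these tables, the total payment for $T$ exceeds $|S|/n-\rho\ge c(T)/B$. This contradicts Lemma 1, so no such $S$ and $T$ exist.

Set $C=C_0+1+1/\Delta^2$. Since $K\ge2\Delta^2$, we have $d_\rho+1\le(1+\varepsilon)\ln(1/\rho)/K+C$. This proves (b).

For (a), take $\rho=1/\kappa$. Suppose $c(T)\le B|S|/n$ and every member of a nonempty $S\subseteq H$ gains more than $d_\rho+1$. Remove any one project from $T$. The cost falls by at least $\rho B$, and each utility falls by at most 1. This yields a pair that we have just excluded. $\square$

## C Proof of Theorem 3

**The rule.** Let $r^2=2\ln\kappa+6$. For a nonempty set $G$ of agents, let $\bar s(G)$ be their average reported signal vector. Call a nonempty set $F$ *coherent* if $\|\bar s(G)-\bar s(F)\|_2\le2r$ for every $G\subseteq F$ with $|G|\ge g$. Singletons are coherent.

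Partition the agents into clusters by repeatedly removing a largest coherent subset of those remaining. In cluster $F$, estimate $L_j$ by a level $\ell$ whose $Q_j^\ell$ is nearest to $\bar s(F)_j$. Evaluate each agent's reported table at her cluster's estimates. Apply Lemma 1 to the resulting vectors, with equal weights.

**Concentration.** Note that $g\ge m$ and $n/g\le8\kappa^2$, so $r^2\ge\ln(n/g)+3$. Fix $G\subseteq H$ of size $k\ge g$. The coordinates of $\bar s(G)-p$ are independent and, by Hoeffding's lemma, subgaussian with variance proxy $1/(4k)$. Each such coordinate $X$ satisfies $\mathbb Ee^{kX^2}\le\sqrt2$. Therefore
$$\Pr\big[\|\bar s(G)-p\|_2>r\big]\le2^{m/2}e^{-kr^2}\le2^{k/2}e^{-kr^2}.$$
There are at most $(en/g)^k\le e^{k(r^2-2)}$ sets of size $k$, and $\sum_{k\ge g}(\sqrt2e^{-2})^k\le e^{-g}$. So with probability at least $1-e^{-g}$,
$$\|\bar s(G)-p\|_2\le r\qquad\text{for all }G\subseteq H\text{ with }|G|\ge g.\tag{8}$$
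Assume (8) from now on. Then every nonempty subset of $H$ is coherent.

**Accurate clusters.** Call a cluster *accurate* if it has at least $g$ informative members. For such a cluster $F$, coherence and (8) applied to $F\cap H$ give $\|\bar s(F)-p\|_2\le3r$. A wrong estimate requires $|\bar s(F)_j-p_j|\ge\Delta/2$. So $F$ misjudges at most
$$E=36r^2/\Delta^2=72(\ln\kappa+3)/\Delta^2$$
projects.

While at least $n/(2\kappa)$ informative agents remain, they form a coherent set, so the next cluster has at least that size. At most $2\kappa$ clusters are removed during this phase. The inaccurate ones among them contain at most $2\kappa g\le n/(2\kappa)$ informative agents in total. After this phase, fewer than $n/(2\kappa)$ informative agents remain. Hence at most $n/\kappa$ informative agents lie in inaccurate clusters.

**The core.** Suppose that a nonempty $S\subseteq H$ can afford $T$ and that all its members gain more than $E+3$. Remove the members in inaccurate clusters to obtain $S'$, and remove one project from $T$ to obtain $T'$. Since $|T|>3$,
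$$0<c(T')\le c(T)-B/\kappa\le B|S'|/n,$$
so $S'$ is nonempty. Removing a project lowers each gain by at most 1. Passing to the estimated utilities changes each gain in $S'$ by at most $E$. Every member of $S'$ thus has estimated gain above 2, which contradicts Lemma 1 and (2).

**All agents informative.** If $H=[n]$, then under (8) the first cluster contains everyone. By Hoeffding's inequality, all its estimates are correct except with probability at most $2me^{-n\Delta^2/2}$. Lemma 1 is then applied to the informed utilities themselves, and the outcome is in the informed core up to 2. $\square$
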